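# How Many Membership Bits Do Samplewise CMI Bounds for Meta-Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mutual information (CMI) bounds select the meta-training data from a supersample using random membership bits. For $n$ tasks with $m$ samples each, Wen et al. (2025) reduced the number of bits from $n+nm$ to $n+m$ in order to tighten the bounds. This paper determines how far such a reduction can go. We consider $2^d$ meta-parameters and $2^{d'}$ task-specific parameters, for which the minimax excess risk is of order $\sqrt\lambda$ with $\lambda=d/n+d'/m$. With the $n+m$ bits of Wen et al., the best excess risk that any learner can certify through loss-based CMI is $\Theta(\sqrt\lambda+(d/(nm^2))^{1/4})$. With the best membership distribution of entropy $k$ bits, it is $\Theta(\sqrt\lambda+\lambda^{1/3}2^{-k/6})$. Hence $\log_2(1/\lambda)\pm O(1)$ bits are necessary and sufficient for the minimax rate. For hypothesis-based CMI with $d'=0$, the corresponding number is $\Theta(d+\log n)$.

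## 1 Introduction

A meta-learner uses data from several related tasks to choose a parameter that helps a base learner on a new task (Baxter, 2000). Its training error guarantees little until it is combined with a bound on the meta-generalization gap. The sum of the two is the risk that the bound *certifies*.

CMI bounds (Steinke and Zakynthinou, 2020) control the gap by the information that the learner reveals about the bits that selected its training data. Their extensions to meta-learning use an independent bit for each task and each sample (Rezazadeh et al., 2021; Hellström and Durisi, 2022). Wen et al. (2025) observed that samplewise bounds remain valid when all tasks share the same $m$ sample bits. They argue that fewer bits give tighter bounds, and they list rates of order $1/\sqrt{nm}$ and $1/(nm)$.

Validity only requires the two bits attached to each sample to be jointly uniform, so two bits in total would do. However, a shared bit moves many samples at once and is easier to detect. In this paper we measure the cost of saving bits, over all learners and all joint distributions of the bits. Table 1 gives the answers.

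| Information measure | Membership bits | Best certifiable excess risk |
|---|---|---|
| e-CMI, loss difference | $n+nm$, independent | $\sqrt\lambda$ |
| e-CMI, loss difference | $n+m$, shared | $\sqrt\lambda+(d/(nm^2))^{1/4}$ **(Thm. 4)** |
| e-CMI, loss difference | $k$, optimal | $\sqrt\lambda+\lambda^{1/3}2^{-k/6}$ **(Thm. 5)** |
| CMI, $d'=0$ | $k\ge6\log_2(2n)$, optimal | $\sqrt{d/n}+\min\{(d/n)^{1/3},d/\sqrt{nk}\}$ **(Thm. 6)** |

*Table 1: Rates up to universal constants, with $\lambda=d/n+d'/m$ (e-CMI: evaluated CMI).*

Our contributions are the following.

- We show that dependence among the bits never decreases a samplewise CMI term. On the other hand, $O(\log nm)$ well-chosen bits nearly reproduce the loss-based terms of every learner with binary losses.
- We find the exact cost of the $n+m$ bits. For fixed $m$ and $d'=0$, the certifiable rate degrades from $n^{-1/2}$ to $n^{-1/4}$. The fast-rate bound can fail to converge in $n$ for every interpolating learner.
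- We determine the whole trade-off between bits and certifiable risk for loss-based bounds.
- We show that hypothesis-based bounds can need exponentially more bits than loss-based bounds.

## 2 Related Work

### 2.1 Learning Theory for Meta-learning

The task environment model is due to Baxter (2000). Jose and Simeone (2021) and Chen et al. (2021) gave mutual information bounds for it. The meta-supersample was introduced by Rezazadeh et al. (2021) and combined with samplewise e-CMI by Hellström and Durisi (2022). Wen et al. (2025) added shared bits and the loss differences of Wang and Mao (2023).

### 2.2 Information-theoretic Bounds

Haghifam et al. (2021) and Hanneke and Wang (2026) study which rates CMI can certify with independent bits. Leave-one-out CMI (Haghifam et al., 2022) uses few bits but a different supersample. Lu et al. (2026) show that its square-root bound does not vanish for the Bernoulli sample mean. The closest lower bounds that hold for all accurate learners are those of Attias et al. (2024) for CMI and Yueksel (2026) for loss differences. They concern independent bits and convex problems whose dimension is at least of the order of the sample size. On our problems independent bits are minimax optimal, so the obstruction comes entirely from the choice of bits. We know of no earlier minimax rate expressed in terms of their entropy.

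We borrow several tools:

- fingerprinting with a beta prior (Steinke and Ullman, 2017);
- the correlation argument behind the bound of Welch (1974);
- small-bias spaces (Naor and Naor, 1993; Alon et al., 1992);
- Maurey's empirical method (Pisier, 1981).

Our optimal construction is related to balanced half-samples (McCarthy, 1969). Stabilizing predictions by training on parts of the data also appears in work on pointwise replicability (Hopkins et al., 2025).

## 3 Preliminaries

**Basic Notations.** Information is measured in nats. $I^T$ is the mutual information given the value of $T$, so that $I(\cdot\,;\cdot\,|T)=\mathbb E\,I^T$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $\operatorname{avg}_{ij}$ for the average over *cells* $(i,j)\in[n]\times[m]$, and call $i$ the row and $j$ the column.

**Meta-learning.** An environment is a distribution over tasks $\tau$, each of which is a distribution on $\mathcal Z$. A learner consists of two possibly randomized maps. The meta-learner sends $m$ samples from each of $n$ independent tasks to $U\in\mathcal U$. The base learner sends $U$ and $m$ samples of one task to $W\in\mathcal W$. For a loss $\ell(u,w,z)\in[0,1]$, let $\hat{\mathcal R}$ be the expected training loss. Let $\mathcal R_{\mathcal T}$ be the expected test loss after adaptation to a new task. Put

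$$\overline{\rm gen}=\mathcal R_{\mathcal T}-\hat{\mathcal R},\qquad \mathcal R^*=\inf_u\mathbb E_\tau\inf_w\mathbb E_{Z\sim\tau}\,\ell(u,w,Z)\le\mathcal R_{\mathcal T}.$$

**CMI-based Framework.** The supersample $T=(Z^{i,a}_{j,b})$, with $a,b\in\{0,1\}$, contains $2m$ samples from each of $2n$ independent tasks $(i,a)$. The membership vector $S\in G=\mathbb F_2^{n+nm}$ is independent of $T$. It consists of task bits $\tilde S_i$ and sample bits $S_{ij}$.

A *design* is a law $\mu$ of $S$ under which every pair $V_{ij}=(\tilde S_i,S_{ij})$ is uniform. It *uses $k$ bits* if its Shannon entropy is at most $k\log2$. The independent design $\mu_{\rm ind}$ is uniform on $G$. The shared design $\mu_{\rm sh}$ of Wen et al. sets $S_{ij}=S_j$, with $\tilde S_1,\dots,\tilde S_n,S_1,\dots,S_m$ independent.

The meta-learner receives $(Z^{i,\tilde S_i}_{j,S_{ij}})_{i,j}$. Following Hellström and Durisi (2022), the base learner is run on both tasks of each pair, producing $W_{i,a}$ from $U$ and $(Z^{i,a}_{j,S_{ij}})_j$. Write $W_i=(W_{i,0},W_{i,1})$ and

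$$L_{ij}(a,b)=\ell(U,W_{i,a},Z^{i,a}_{j,b}),\qquad \Gamma_{ij}=L_{ij}(V_{ij}+(1,1))-L_{ij}(V_{ij}).$$

Thus $\Gamma_{ij}$ is a test loss minus a training loss. The loss difference is $\Delta_{ij}=(-1)^{S_{ij}}\Gamma_{ij}$. We study three bounds, based on loss differences, on evaluated losses and on hypotheses:

$$B^{\rm ld}_\mu=\operatorname{avg}_{ij}\sqrt{2I(\Delta_{ij};S_{ij}|T)},\qquad B^{\rm e}_\mu=\operatorname{avg}_{ij}\sqrt{2I(L_{ij};V_{ij}|T)},$$

$$B^{\rm h}_\mu=\operatorname{avg}_{ij}\sqrt{2I(U,W_i;V_{ij}|T)}.$$

Their *disintegrated* versions $\underline B^\star_\mu\le B^\star_\mu$ use $\mathbb E\sqrt{2I^T}$ in place of $\sqrt{2\,\mathbb EI^T}$.

**Certified Risk.** Fix integers $1\le d\le n$ and $0\le d'\le m$, and let $\lambda=d/n+d'/m$. A *problem* is a $\{0,1\}$-valued loss with $|\mathcal U|\le2^d$ and $|\mathcal W|\le2^{d'}$. For $\star\in\{\rm ld,e,h\}$ and integers $k$, define

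$$\mathcal E^\star(\mu)=\sup_{\text{problem}}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\big(\hat{\mathcal R}+B^\star_\mu-\mathcal R^*\big),\qquad \mathcal E^\star(k)=\inf_{\mu\text{ using }k\text{ bits}}\mathcal E^\star(\mu).$$

The learner may be tailored to the design, and it may give up accuracy to reduce the bound. We define $\underline{\mathcal E}^\star$ in the same way from $\underline B^\star$.

## 4 Information-theoretic Generalization Bounds with Few Membership Bits

We first compare designs for a fixed learner, and then optimize over learners and designs. All proofs are in the appendices.

### 4.1 Generalization Bounds with Dependent Bits

The samplewise bounds of Wen et al. (2025, Sections 4.2–4.4) are $\underline B^{\rm h}_\mu$, $\underline B^{\rm e}_\mu$ and $B^{\rm ld}_\mu$ with $\mu=\mu_{\rm sh}$. Their argument applies to any design.

**Lemma 1.** *Let $D_{ij}=\mathbb E[\Gamma_{ij}|T]$. For every design,*

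$$|\overline{\rm gen}|\le\operatorname{avg}_{ij}\mathbb E|D_{ij}|\le\underline B^{\rm ld}_\mu\le\underline B^{\rm e}_\mu\le\underline B^{\rm h}_\mu,\qquad \operatorname{avg}_{ij}\|D_{ij}\|_{L^2}\le B^{\rm ld}_\mu\le B^{\rm e}_\mu\le B^{\rm h}_\mu.$$

We do not use their CMI bound for larger index subsets. It cannot hold as stated, since it would bound the gap of every learner by $\sqrt{2(n+m)\log2/(nm)}$.

**Theorem 2.** *For every learner, environment and cell, each of the three CMI terms above is minimized by $\mu_{\rm ind}$. The unconditional terms $I(\Delta_{ij};S_{ij})$ and $I(L_{ij};V_{ij})$ do not depend on the design.*

Saving bits therefore never tightens these terms. The next result shows that it need not loosen them much.

**Theorem 3.** *For every $k\ge4$ there is a design using $k$ bits with the following property. For every learner, environment and cell, if the observation $\Delta_{ij}$, $L_{ij}$ or $(U,W_i)$ takes at most $Q$ values, then its CMI term exceeds its value under $\mu_{\rm ind}$ by at most $512\,Q\,(nm)^22^{-k}$.*

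For binary losses, $3\log_2(nm)+O(1)$ bits thus reproduce $B^{\rm ld}$ and $B^{\rm e}$ to within $1/\sqrt{nm}$.

### 4.2 Generalization Bounds with $n+m$ Bits

**Theorem 4.** *For $\star\in\{\rm ld,e\}$,*

$$\mathcal E^\star(\mu_{\rm sh})\asymp\sqrt\lambda+\Big(\frac{d}{nm^2}\Big)^{1/4}.$$

*The lower bound holds for $\underline{\mathcal E}^\star(\mu_{\rm sh})$ with the second term divided by $\sqrt{\log(e^2nm)}$.*

The second term dominates when $d'=0$ and $n\gg dm^2$. When $d'\ge1$, it is absorbed by the within-task rate $\sqrt{d'/m}$.

This term is not caused by differences between tasks. It already arises in environments with identical tasks, where every learner has $|\overline{\rm gen}|\le\sqrt{d/(2nm)}$. There the rate $1/\sqrt{nm}$ is true, but the bounds cannot certify it. By Lemma 1, the lower bound also applies to $\star={\rm h}$.

### 4.3 Loss-based Bounds with $k$ Bits

The following is our main result.

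**Theorem 5.** *For $\star\in\{\rm ld,e\}$ and every $k\ge4$,*

$$\mathcal E^\star(k)\asymp\sqrt\lambda+\lambda^{1/3}\,2^{-k/6}.$$

*The lower bound holds for $\underline{\mathcal E}^\star(k)$ with the second term divided by $\sqrt{\log(e^2nm)}$.*

The lower bound has three steps. Accuracy forces the learner to overfit slightly on many samples. Overfitting on one sample leaks information about every bit correlated with that sample's bit. Finally, low entropy forces many correlations.

In the matching construction, the learner reads only part of the data, and the design spends nearly all its bits on that part. The arrangement of the bits can matter more than their number: if $d'=0$ and $n\gg dm^6$, four bits certify a better rate than the $n+m$ shared bits.

### 4.4 Hypothesis-based Bounds with $k$ Bits

**Theorem 6.** *Let $d'=0$. For every $k\ge4$,*

$$\mathcal E^{\rm h}(k)\ge\underline{\mathcal E}^{\rm h}(k)\gtrsim\sqrt{\frac dn}+\min\Big\{\Big(\frac dn\Big)^{1/3},\frac d{\sqrt{nk}}\Big\}.$$

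*If $k\ge6\log_2(2n)$, all three quantities have the same order.*

The penalty now decays polynomially in $k$, whereas in Theorem 5 it decays exponentially.

## 5 Applications

### 5.1 Bits Needed for the Minimax Rate

**Corollary 7.** *Let $A$ be a sufficiently large constant, and let $k^\star$ be the least $k\ge4$ with $\mathcal E^\star(k)\le A\sqrt\lambda$. Then $k^{\rm ld}$ and $k^{\rm e}$ equal $\log_2(1/\lambda)+O_A(1)$. If $d'=0$ and $n/d$ is large enough in terms of $A$, then $k^{\rm h}=\Theta_A(d+\log n)$.*

Each $k$-bit design that we construct is supported on at most $2^k$ vectors. Loss-based bounds thus need $\Theta(1/\lambda)$ training sets per supersample, while hypothesis-based bounds need $2^{\Omega(d)}$.

### 5.2 Fast-rate Bounds

For $\hat{\mathcal R}=0$, Wen et al. bound $\mathcal R_{\mathcal T}$ by $\operatorname{avg}_{ij}I(U,W_i;V_{ij}|T)/\log2$.

**Proposition 8.** *There are a problem with $d=1$, $d'=0$ and two environments, in both of which $\mathcal R^*=0$ and every learner has $\mathcal R_{\mathcal T}\le1/(4nm)$, such that the following holds. Under $\mu_{\rm sh}$, every learner with $\hat{\mathcal R}=0$ in both environments satisfies $\operatorname{avg}_{ij}I(U;V_{ij}|T)\ge1/(32em)$ in one of them.*

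Under $\mu_{\rm ind}$ the same average is at most $(\log2)/n$. Sharing the bits removes the convergence in $n$ entirely.

## 6 Conclusion

The $n+m$ membership bits of Wen et al. can be reduced to logarithmically many without losing the minimax rate of loss-based CMI bounds, and no further. Their particular arrangement can lose a polynomial factor. Our matching rates concern finite classes and binary losses. Two gaps remain: a logarithmic factor for the disintegrated loss-based bounds, and the exact hypothesis-based rate when $d'>0$ or $k<6\log_2(2n)$.

## Appendix A. Preparatory Definitions and Lemmas

We use the following standard facts (see Boucheron et al., 2013).

- **(F1) Pinsker.** If $\sigma$ is a uniform sign and $|\varphi|\le1$, then $2I(O;\sigma)\ge\mathbb E\big[\mathbb E[\sigma|O]^2\big]\ge(\mathbb E[\sigma\varphi(O)])^2$.
- **(F2) Hoeffding.** For $2^q$ functions with values in $[0,1]$ and $N$ i.i.d. samples, the expected maximum of population mean minus empirical mean is at most $\sqrt{q/N}$.
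- **(F3) Bernstein.** A sum of independent centered variables bounded by $M$, with total variance $\nu^2$, has $L^p$ norm $\lesssim p(\nu+M)$ for $p\ge2$.
- **(F4) McDiarmid.** If $X$ is a function of independent variables with bounded differences $c_i$, then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2\sum_ic_i^2/8}$.
- **(F5) Donsker–Varadhan.** If $\mathbb E_Te^{\varphi(o,T)}\le1$ for every $o$, then $\mathbb E\varphi(O,T)\le I(O;T)$.

The group $G$ acts on supersamples by

$$(s\cdot T)^{i,a}_{j,b}=Z^{i,a+\tilde s_i}_{j,b+s_{ij}}.$$

Each $s$ acts as an involution and preserves the law of $T$. Using the vector $s$ on $T$ gives the same training and test data as using the zero vector on $s\cdot T$.

**Lemma A.1.** *For every problem, learner and environment, $B^{\rm h}_{\mu_{\rm ind}}\le2\sqrt\lambda$.*

*Proof.* Let $S_{i\cdot}=(S_{ij})_j$ and $J_i=I(U;\tilde S_i,S_{i\cdot}|T)$. Independence of the bits gives $\sum_iJ_i\le d\log2$. Since $W_i$ is generated from $(U,S_{i\cdot},T)$,

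$$I(U,W_i;\tilde S_i|T)\le I(U;\tilde S_i|S_{i\cdot},T)\le J_i.$$

By independence again,

$$\sum_jI(U,W_i;S_{ij}|\tilde S_i,T)\le I(U,W_i;S_{i\cdot}|\tilde S_i,T)\le J_i+2d'\log2.$$

The chain rule gives $\operatorname{avg}_{ij}I(U,W_i;V_{ij}|T)\le2\lambda\log2$. Apply Jensen's inequality. ∎

## Appendix B. Omitted Proofs [Comparison of Designs]

### B.1 Proof of Lemma 1

The group action gives $\overline{\rm gen}=\operatorname{avg}_{ij}\mathbb ED_{ij}$, and (F1) gives $D_{ij}^2\le2I^T(\Delta_{ij};S_{ij})$. The variable $\Delta_{ij}$ is a function of $L_{ij}$ and $\Psi=\tilde S_i+S_{ij}$, and $\Psi$ is independent of $S_{ij}$. Hence

$$I^T(\Delta_{ij};S_{ij})\le I^T(L_{ij};S_{ij}|\Psi)\le I^T(L_{ij};V_{ij})\le I^T(U,W_i;V_{ij}).$$

Both chains of inequalities follow. ∎

### B.2 Proof of Theorem 2

Fix a cell and write $V=V_{ij}$. Let $(O,V')$ be one of $(\Delta_{ij},S_{ij})$, $(L_{ij},V)$ and $((U,W_i),V)$, and put $I_\mu=I(O;V'|T)$. Let $F(s,T)$ be the law of $O$ given $S=s$ and $T$. Let $G_0\subset G$ be the subgroup on which the two coordinates of $V$ vanish. Its elements fix the four samples of the cell, so

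$$F(s+s',T)=F(s,s'\cdot T)\qquad(s'\in G_0).$$

Let $P^\mu_v(T)$ be the law of $O$ given $V=v$ and $T$, and write $P_v=P_v^{\mu_{\rm ind}}$. For $S'$ uniform on $G_0$, it follows that

$$P_v(S'\cdot T)=P_v(T),\qquad\mathbb E_{S'}P^\mu_v(S'\cdot T)=P_v(T).\tag{1}$$

The quantity $I^T(O;V')$ is a convex function of $(P^\mu_v(T))_v$, and $S'\cdot T$ has the law of $T$. Jensen's inequality gives $I_\mu\ge I_{\mu_{\rm ind}}$.

Also, $\mathbb E_TF(s,T)$ depends on $s$ only through $V$. The joint law of $(O,V)$ is therefore the same for all designs. ∎

### B.3 Proof of Theorem 3

Suppose that $O$ takes at most $Q$ values. For a set $C$ of coordinates of $S$ other than those of $V$, let $\chi_C(s)=(-1)^{\sum_{c\in C}s_c}$. With $0/0=0$, define

$$\hat\mu_v(C)=\mathbb E_\mu[\chi_C(S)|V=v],\qquad \hat F_{v,o}(C)=\mathbb E_{\mu_{\rm ind}}[F(S,T)(o)\chi_C(S)|V=v,T],$$

$$\mathsf w_v(C)=\mathbb E_T\sum_o\frac{\hat F_{v,o}(C)^2}{P_v(T)(o)}.$$

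By Parseval's identity and $0\le F\le1$,

$$\sum_C\mathsf w_v(C)=\mathbb E_T\sum_o\frac{\mathbb E_{\mu_{\rm ind}}[F(S,T)(o)^2|V=v,T]}{\mathbb E_{\mu_{\rm ind}}[F(S,T)(o)|V=v,T]}\le Q.\tag{2}$$

**Lemma B.1.** $\displaystyle I_\mu-I_{\mu_{\rm ind}}\le\max_v\sum_{C\ne\emptyset}\hat\mu_v(C)^2\,\mathsf w_v(C)$.

*Proof.* Write $P^\mu_{V'}$ and $P_{V'}$ for the laws of $O$ given $(V',T)$ under the two designs. Write $\bar P$ for its law given $T$ under $\mu_{\rm ind}$. Then

$$I_\mu\le\mathbb E\,D(P^\mu_{V'}\|\bar P)=\mathbb E\,D(P^\mu_{V'}\|P_{V'})+\mathbb E\sum_oP^\mu_{V'}(o)\log\frac{P_{V'}(o)}{\bar P(o)}.$$

By (1), the last term is $I_{\mu_{\rm ind}}$. By joint convexity and $D\le\chi^2$, the preceding term is at most $\max_v\mathbb E\chi^2(P^\mu_v\|P_v)$. We have

$$P^\mu_v(S'\cdot T)(o)-P_v(T)(o)=\sum_{C\ne\emptyset}\hat F_{v,o}(C)\hat\mu_v(C)\chi_C(S').$$

Square, divide by $P_v(T)(o)$, sum over $o$, and average over $S'$ and $T$. ∎

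We now use the powering construction of Alon et al. (1992). Let $l=\lfloor k/2\rfloor-1$. Take independent uniform $\omega_1,\omega_2\in\mathbb F_{2^l}$ and $\alpha,\beta\in\mathbb F_2$. Number the coordinates of $S$ from zero. Set coordinate $r$ to $\operatorname{Tr}(\omega_1^r\omega_2)$, plus $\alpha$ for a task bit and plus $\beta$ for a sample bit, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. This is a design using $k$ bits.

A nonempty parity is unbiased unless $\omega_1$ is a root of a certain nonzero polynomial of degree less than $2nm$. Its bias is thus at most $2nm2^{-l}$. Expanding the indicator of $V=v$ into four parities gives

$$\hat\mu_v(C)^2\le(8nm2^{-l})^2\le512(nm)^22^{-k}\qquad(C\ne\emptyset).\tag{3}$$

Lemma B.1 and (2) finish the proof. ∎

## Appendix C. Omitted Proofs [Lower Bounds]

### C.1 The Hard Instances

Let $\mathcal Z=\{\pm e_1,\dots,\pm e_q\}\subset\mathbb R^q$, and let $h\in\{\pm1\}^q$ have loss $(1-\langle h,z\rangle)/2$. For $\theta\in(-1,1)^q$, let $P_\theta(\pm e_l)=(1\pm\theta_l)/(2q)$. We use three instances. Each has $N$ independent *units* $x$, and each unit carries a sign $\sigma_x$.

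- **(I)** Here $q=d$, $h=U$ and $|\mathcal W|=1$. Every task is $P_\theta$. The units are the $N=nm$ cells, and $\sigma_x=(-1)^{S_{ij}}$.
- **(II)** The problem is the same, but each task is a point mass at a draw from $P_\theta$. The units are the $N=n$ rows, and $\sigma_x=(-1)^{\tilde S_i}$. Here $D_{ij}$ does not depend on $j$.
- **(III)** Here $q=d'\ge1$, $h=W$ and $|\mathcal U|=1$. Every task is $P_\theta$. The units are the $N=m$ cells of a fixed row, and $\sigma_x=(-1)^{S_{ij}}$.

Put $\kappa=q/N\le1$ and $\rho_{xy}=\mathbb E[\sigma_x\sigma_y]$, and write $D_x$ for the variable $D_{ij}$ of unit $x$.

In each instance, $h$ is learned from $N$ i.i.d. points $z_x\sim P_\theta$. Let $z'_x$ be independent copies, and define

$$f=\mathbb E[h|z_1,\dots,z_N]\in[-1,1]^q,\qquad\zeta_x=z_x-z'_x,\qquad g_x=\tfrac12\mathbb E\langle f,\zeta_x\rangle.$$

Then $\overline{\rm gen}=N^{-1}\sum_xg_x$. The $\zeta_x$ are orthogonal in $L^2(\mathbb R^q)$ and satisfy $\mathbb E\|\zeta_x\|^2\le2$. Bessel's inequality gives

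$$\|g\|_2^2\le q/2,\qquad|\overline{\rm gen}|\le\sqrt{\kappa/2}.\tag{4}$$

**Lemma C.1 (Accuracy forces a gap).** *Suppose that $\epsilon>0$ and $\mathcal R_{\mathcal T}-\mathcal R^*\le\epsilon$ for all $\theta$. Then $\epsilon\ge\sqrt\kappa/60$. If also $\epsilon\le\kappa^{1/4}/40$, then some $\theta$ with $\|\theta\|_2^2\le q/2$ has $\overline{\rm gen}\ge\kappa/(80\epsilon)$.*

*Proof.* Assume $\epsilon\le\kappa^{1/4}/40$. Put $\delta=8\epsilon\le\kappa^{1/4}/5$ and $2b=\delta^{-2}-1$. Draw the $\theta_l$ independently with density proportional to $(1-t^2)^{b-1}$. For a polynomial $\varphi$, integration by parts gives

$$\mathbb E[(1-\theta_l^2)\varphi'(\theta_l)]=2b\,\mathbb E[\theta_l\varphi(\theta_l)].\tag{5}$$

Taking $\varphi=t$ and $\varphi=t^3$ yields $\mathbb E\theta_l^2=\delta^2$ and $\mathbb E\theta_l^4\le3\delta^4$. By Hölder's inequality, $\delta/\sqrt3\le\mathbb E|\theta_l|\le\delta$.

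Let $\bar f(\theta)=\mathbb E_\theta f$, which is a polynomial in $\theta$. The excess risk equals $(\|\theta\|_1-\langle\bar f,\theta\rangle)/(2q)$, so

$$\mathbb E\langle\bar f,\theta\rangle\ge q(\delta/\sqrt3-2\epsilon)\ge0.32\,q\delta.$$

Let $\nu_l$ count the training points equal to $\pm e_l$. The score of a point $z$ with respect to $\theta_l$ is $(z_l-\theta_l|z_l|)/(1-\theta_l^2)$. Hence

$$2N\,\overline{\rm gen}=\sum_l(1-\theta_l^2)\,\partial_l\bar f_l(\theta)+\sum_l\theta_l\,\mathbb E_\theta[f_l(\nu_l-N/q)].$$

The last sum is at least $-\|\theta\|_1\sqrt{N/q}$. Using (5) and $2b\ge0.96\,\delta^{-2}$, we get $\mathbb E\,\overline{\rm gen}\ge0.15\kappa/\delta-0.5\delta\sqrt\kappa$.

The event $\|\theta\|_2^2>q/2$ has probability at most $2\delta^2$. By (4), it contributes at most $0.3\delta\sqrt\kappa$ to this expectation. Since $\delta\sqrt\kappa\le\kappa/(25\delta)$, its complement contributes at least $\kappa/(10\delta)$. This proves the second claim.

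The first claim follows from the second and (4) when $\epsilon\le\kappa^{1/4}/40$, and from $\kappa\le1$ otherwise. ∎

For the next two lemmas, let $\tilde g$ be obtained from $g$ by setting some coordinates to zero. Put

$$t_x=\Big(\sum_y\rho_{xy}^2\tilde g_y^2\Big)^{1/2},\qquad\Lambda=\frac1{N\sqrt q}\sum_xt_x.$$

**Lemma C.2 (Correlated bits amplify the gap).** *If $\|\theta\|_2^2\le q/2$, then*

$$\Lambda\le\frac2N\sum_x\|D_x\|_{L^2}+\sqrt{2\kappa},\qquad \Lambda\lesssim\log\frac{e^2}\kappa\cdot\Big(\frac1N\sum_x\mathbb E|D_x|+\kappa\Big)+\|\tilde g\|_\infty+\sqrt\kappa.$$

*Proof.* Let $\gamma_x(T)=\mathbb E[\Gamma_{ij}|T]$ when the zero membership vector is used. Then $D_x(T)=\mathbb E_S\gamma_x(S\cdot T)$ and $\mathbb ED_x=g_x$. Let

$$\Sigma=\mathbb E\zeta_x\zeta_x^\top=\tfrac2q(I-\theta\theta^\top/q)\succeq I/q.$$

*Step 1: test functions.* For $y\ne x$, define $\phi_{xy}(T)$ as follows.

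- In (I), let $v_x=\sum_{a,b}(-1)^bZ^{i,a}_{j,b}$ and $\phi_{xy}=v_x^\top\Sigma^{-1}v_y$.
- In (II), use the same formula with $v_x=Z^{i,0}_{1,0}-Z^{i,1}_{1,0}$.
- In (III), let $v^a_x=Z^{i,a}_{j,0}-Z^{i,a}_{j,1}$ and $\phi_{xy}=\sum_a(v^a_x)^\top\Sigma^{-1}v^a_y$.

In each case $\phi_{xy}(S\cdot T)=\sigma_x\sigma_y\phi_{xy}(T)$, so $\mathbb E[D_x\phi_{xy}]=\rho_{xy}\mathbb E[\gamma_x\phi_{xy}]$. Given the samples of unit $x$, the $\phi_{xy}$ are independent and centered. They are bounded by $16q$ and have conditional variance at most $32q$. Also $\mathbb E\phi_{xy}^2\le4q$. We claim that

$$\mathbb E[\gamma_x\phi_{xy}]=\tfrac12\mathbb E\big[\langle f,\zeta_x\rangle\,\zeta_x^\top\Sigma^{-1}\zeta_y\big].\tag{6}$$

In (II), $\gamma_x=\frac12\langle f,\zeta_x\rangle$ and $v_x=\zeta_x$. In (I), $\gamma_x$ has the same form, and each $v_x$ is $\zeta_x$ plus an independent centered vector. In (III), $\gamma_x$ is the sum of a training term from task $(i,0)$ and a test term from task $(i,1)$. Each term correlates only with its own task's summand of $\phi_{xy}$. The two terms give the contributions of $z_x$ and $-z'_x$ to $\langle f,\zeta_x\rangle$. This proves (6).

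*Step 2: the remainder.* Write the right side of (6) as $g_y+r_{xy}$, where

$$r_{xy}=\tfrac12\mathbb E\langle f,\psi_{xy}\rangle,\qquad\psi_{xy}=\zeta_x\zeta_x^\top\Sigma^{-1}\zeta_y-\zeta_y.$$

The vector $\psi_{xy}$ is centered given either $\zeta_x$ or $\zeta_y$. Thus $(\psi_{xy})_{x<y}$ is an orthogonal family, and so is $(\psi_{xy})_{x>y}$. Moreover,

$$\mathbb E\|\psi_{xy}\|^2\le\mathbb E\big[\|\zeta_x\|^2(\zeta_x^\top\Sigma^{-1}\zeta_y)^2\big]\le4q.$$

Bessel's inequality gives $\sum_{x\ne y}r_{xy}^2\le2q^2$. With $r_x=(\sum_{y\ne x}r_{xy}^2)^{1/2}$, we obtain

$$\frac1{N\sqrt q}\sum_xr_x\le\sqrt{2\kappa}.\tag{7}$$

*Step 3: the first inequality.* Set $\phi_{xx}=1$, $r_{xx}=0$ and $\Phi_x=\sum_y\rho_{xy}\tilde g_y\phi_{xy}$. Then

$$\mathbb E[D_x\Phi_x]=\sum_y\rho_{xy}^2\tilde g_y(g_y+r_{xy})\ge t_x(t_x-r_x),\qquad\|\Phi_x\|_{L^2}\le2\sqrt q\,t_x.$$

Hence $t_x\le2\sqrt q\|D_x\|_{L^2}+r_x$. Sum over $x$ and use (7).

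*Step 4: the second inequality.* Let $p=\log(e^2/\kappa)$. If $t_x>\sqrt q\|\tilde g\|_\infty$, then (F3), applied conditionally on unit $x$, gives $\|\Phi_x\|_{L^p}\lesssim p\sqrt q\,t_x$. Since $|D_x|\le1$,

$$\|D_x\|_{L^{p/(p-1)}}\le(\mathbb E|D_x|)^{1-1/p}\le e(\mathbb E|D_x|+\kappa).$$

Hölder's inequality yields $t_x-r_x\lesssim p\sqrt q(\mathbb E|D_x|+\kappa)$. The remaining units contribute at most $\|\tilde g\|_\infty$ to $\Lambda$. Sum and use (7) again. ∎

**Lemma C.3 (Few bits force correlations).** *If the design uses $k$ bits and $\tilde g\ne0$, then*

$$\sum_xt_x\ge2^{-k/2}\,\frac{\|\tilde g\|_1^2}{2\|\tilde g\|_2}.$$

*Proof.* Let $\sigma'$ be an independent copy of $\sigma$. By Jensen's inequality, $\Pr(\sigma=\sigma')\ge\sum_s\mu(s)^2\ge2^{-k}$. Order the units so that $t_1\ge\dots\ge t_N$. Put $A_x=(\sum_{y\ge x}\tilde g_y^2)^{1/2}$ and $A_{N+1}=0$. Then

$$t_x^2A_x^2\ge\sum_{y\ge x}\tilde g_y^2t_y^2\ge\sum_{y,y'\ge x}\tilde g_y^2\tilde g_{y'}^2\rho_{yy'}^2=\mathbb E\Big(\sum_{y\ge x}\tilde g_y^2\sigma_y\sigma'_y\Big)^2\ge2^{-k}A_x^4.$$

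So $t_x\ge2^{-k/2}A_x$. The lemma follows because, by Cauchy–Schwarz,

$$\|\tilde g\|_1^2=\Big(\sum_x\sqrt{(A_x-A_{x+1})(A_x+A_{x+1})}\Big)^2\le2A_1\sum_xA_x.\qquad∎$$

### C.2 Lower Bounds in Theorems 4 and 5

Let $B$ be the bound under consideration. Suppose that a learner has $\hat{\mathcal R}+B-\mathcal R^*\le\epsilon$ for all $\theta$ in one of the instances. Since $B\ge\overline{\rm gen}$, Lemma C.1 applies and gives $\epsilon\gtrsim\sqrt\kappa$. Instances (II) and (III) thus give the term $\sqrt\lambda$ for every design.

We next prove $\epsilon\gtrsim(d/(nm^2))^{1/4}$ for $\mu_{\rm sh}$ in (I), and $\epsilon\gtrsim\kappa^{1/3}2^{-k/6}$ for $k$-bit designs in (II) and (III). Both targets are at most $\kappa^{1/4}$, so we may assume $\epsilon\le\kappa^{1/4}/40$.

Take the $\theta$ of Lemma C.1. At this $\theta$,

$$B\le\epsilon+\overline{\rm gen}\le\epsilon+\sqrt{\kappa/2}\lesssim\epsilon,\qquad\|g\|_1\ge q/(80\epsilon).\tag{8}$$

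Let $\tilde g_x=g_x\mathbf 1\{|g_x|\le80\epsilon\}$. By (4), the discarded coordinates have $\ell_1$ norm at most $q/(160\epsilon)$. Hence $\|\tilde g\|_1\ge q/(160\epsilon)$.

In (III), choose the row on which the average of the terms of $B$ is smallest. In all instances, Lemmas 1 and C.2 give $\Lambda\lesssim\epsilon$. For a disintegrated bound they give $\Lambda\lesssim\epsilon\log(e^2nm)$.

For $\mu_{\rm sh}$ in (I), $\rho_{xy}$ equals $1$ within a column and $0$ otherwise. Cauchy–Schwarz in each column gives $\sum_xt_x\ge\sqrt n\|\tilde g\|_1$, so

$$\Lambda\gtrsim\frac{\sqrt{d/n}}{m\epsilon}.$$

For a $k$-bit design in (II) or (III), Lemma C.3 and (4) give

$$\Lambda\gtrsim\frac{2^{-k/2}\kappa}{\epsilon^2}.$$

Comparing with the upper bounds on $\Lambda$ proves both claims and their disintegrated versions. Finally, $\max\{d/n,d'/m\}\ge\lambda/2$. ∎

### C.3 Lower Bound in Theorem 6

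Use instance (II) with $B=\underline B^{\rm h}_\mu$. We already have $\epsilon\gtrsim\sqrt{d/n}$, which proves the claim when $k>d$. The claim is also immediate if $\epsilon>\kappa^{1/4}/40$. In the remaining case, take $\theta$ as in (8).

Let $M_i=\mathbb E[\sigma_i|U,T]$ and $\bar M=n^{-1}\sum_i\mathbb EM_i^2$. By (F1) and $\sqrt t\ge t$ on $[0,1]$, we have $\bar M\le\underline B^{\rm h}_\mu\lesssim\epsilon$.

Given $(U,T)$, draw $r=\lceil d/k\rceil$ independent vectors from the conditional law of $\sigma$, and let $Y$ be their mean. Each has the marginal law of $\sigma$. Therefore

$$H(U,Y)\le(d+rk)\log2\le3d,\qquad\mathbb E\|Y\|^2\le n(\bar M+k/d).$$

With $v_i$ as in instance (II), put $X=\sum_iY_i\langle U,v_i\rangle$. Since $\Gamma_{ij}=\frac12\sigma_i\langle U,v_i\rangle$, we have $\mathbb EX=2n\,\overline{\rm gen}$.

For fixed $u$ and $y$, (F4) applied to the $2n$ task points gives $\mathbb E\exp(t\sum_iy_i\langle u,v_i\rangle)\le e^{t^2\|y\|^2}$. By (F5), $t\,\mathbb EX-t^2\mathbb E\|Y\|^2\le3d$ for all $t$. Optimizing over $t$ yields

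$$\overline{\rm gen}^{\,2}\le3\kappa\,(\bar M+k/d).$$

As $\overline{\rm gen}\ge\kappa/(80\epsilon)$, we get $\kappa/\epsilon^2\lesssim\epsilon+k/d$. Hence $\epsilon\gtrsim(d/n)^{1/3}$ or $\epsilon\gtrsim d/\sqrt{nk}$. ∎

## Appendix D. Omitted Proofs [Upper Bounds]

### D.1 A Subsampling Learner

Fix $n_1\le n_0\le n$ and $m_1\le m_0\le m$. The base learner picks $m_1$ of the first $m_0$ columns uniformly at random. It minimizes the average loss on them over $w$.

The meta-learner picks $n_1$ of the first $n_0$ rows uniformly at random. Independently in each of these rows, it picks $m_1$ of the first $m_0$ columns. It then chooses $u$ to minimize the average, over the chosen rows, of the minimum over $w$ of the average loss on the chosen cells. Both learners break ties by a fixed order.

The expectation of this row minimum at an optimal $u$ is at most $\mathcal R^*$. Applying (F2) at each level gives $\mathcal R_{\mathcal T}-\mathcal R^*\le\sqrt{d/n_1}+\sqrt{d'/m_1}$. Since $|\overline{\rm gen}|\le B^\star_\mu$,

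$$\hat{\mathcal R}+B^\star_\mu-\mathcal R^*\le\sqrt{d/n_1}+\sqrt{d'/m_1}+2B^\star_\mu.\tag{9}$$

We apply Lemma B.1 with $O=L_{ij}$, so that $Q=16$. Let $\Pi$ be the group generated by the following permutations:

- those of the rows in $[n_0]\setminus\{i\}$;
- those of the first $m_0$ columns within a single row that fix the cell $(i,j)$.

These permutations preserve the law of $T$ and the law of the learner's random choices. Hence $\mathsf w_v(\pi C)=\mathsf w_v(C)$ for $\pi\in\Pi$.

### D.2 Upper Bound in Theorem 4

Take $n_0=n$ and $m_0=m$. Under $\mu_{\rm sh}$, we have $\hat\mu_v(C)=0$ unless $C$ is *balanced*. This means that $C$ contains no task bit and has an even number of cells in every column other than $j$. A nonempty balanced set contains a cell outside row $i$.

Let $R$ be the set of cells picked by the meta-learner. Define $\hat F^R_{v,o}$ as in Appendix B, but conditionally on $R$. Put

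$$\mathsf w'_v(C)=\mathbb E_{T,R}\sum_o\frac{\hat F^R_{v,o}(C)^2}{P_v(T)(o)}.$$

These weights are also $\Pi$-invariant, and they sum to at most $16$, as in (2). If $C$ contains a cell $c$ outside row $i$, then $\hat F^R_{v,o}(C)=0$ unless $c\in R$. Since $\hat F_{v,o}=\mathbb E_R\hat F^R_{v,o}$, Cauchy–Schwarz gives

$$\mathsf w_v(C)\le\frac{n_1m_1}{nm}\,\mathsf w'_v(C).$$

If $\mathsf w'_v(C)>0$, then $C$ has at most $m_1$ cells in the row of $c$. Apply a uniform $\pi\in\Pi$, and reveal everything about the images of the elements of $C$ except the column of $\pi c$. That column is uniform on at least $m-m_1+1$ values, and at most one of them makes $\pi C$ balanced. Averaging over $\pi$ in Lemma B.1 gives

$$I_{\mu_{\rm sh}}-I_{\mu_{\rm ind}}\le\frac{16\,n_1m_1}{nm(m-m_1+1)}.$$

If $d'\ge1$, take $n_1=n$ and $m_1=\lceil m/2\rceil$. By Lemma A.1, the right side of (9) is $\lesssim\sqrt\lambda$.

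If $d'=0$, take $m_1=1$. The right side of (9) is then

$$\lesssim\sqrt{d/n_1}+\sqrt{n_1/(nm^2)}.$$

Choosing $n_1=\min\{n,\lceil m\sqrt{dn}\rceil\}$ completes the proof. ∎

### D.3 Upper Bound in Theorem 5

We may assume $n\ge2$, and $m\ge4$ if $d'\ge1$. Otherwise $\lambda\ge1/3$, and the claim is trivial because all the bounds are at most $\sqrt{2\log4}$.

Let $K=2^{k-2}$ and $n_0=2n_1$. Take $m_0=4m_1$ if $d'\ge1$, and $m_0=m_1=1$ if $d'=0$. When $d'=0$, terms containing $m_1$ are to be omitted from the error estimates below.

*The design.* Call a bit *active* if the learner can depend on it. The active task bits are those with $i\le n_0$. The active sample bits are those with $j\le m_0$, restricted to $i\le n_0$ when $d'=0$.

Choose $\xi_1,\dots,\xi_{n_0}\in\mathbb F_K\setminus\{0\}$ and $\eta_1,\dots,\eta_{m_0}\in\mathbb F_K\setminus\{0,1\}$ as evenly as possible. Each value occurs at most $1+2n_0/K$ times among the $\xi_i$, and at most $1+2m_0/K$ times among the $\eta_j$. Set $\xi_i=1$ for $i>n_0$.

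Give an active $\tilde S_i$ the label $\xi_i$, and an active $S_{ij}$ the label $\xi_i\eta_j$. Draw independent uniform $\omega\in\mathbb F_K$ and $\alpha,\beta\in\mathbb F_2$. An active bit with label $c$ equals $\operatorname{Tr}(c\omega)$. Inactive task bits equal $\alpha$, and inactive sample bits equal $\beta$. Since $\xi_i$ and $\xi_i\eta_j$ are linearly independent over $\mathbb F_2$, this is a design using $k$ bits.

*The information terms.* Fix a cell $(i,j)$ and a set $C\ne\emptyset$ with $\mathsf w_v(C)>0$. Then $C$ consists of active bits. It meets at most $n_1$ rows other than $i$, all among the first $n_0$, and it has at most $m_1$ sample bits in each. In row $i$ it has at most $3m_1$ sample bits, because that row is read by the meta-learner and by two base learners.

The labels in $C$ sum to $\sum_b\xi_bc_b$, where

$$c_b=\mathbf 1\{\tilde S_b\in C\}+\sum_{j':\,S_{bj'}\in C}\eta_{j'}.$$

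Let $\mathcal H$ be the $\mathbb F_2$-span of the labels of the active bits in $V_{ij}$, so that $|\mathcal H|\le4$. Then $\hat\mu_v(C)=0$ unless the label sum lies in $\mathcal H$. We claim that, for uniform $\pi\in\Pi$,

$$\Pr\big(\hat\mu_v(\pi C)\ne0\big)\lesssim\frac1K+\frac1{n_1}+\frac1{m_1}.\tag{10}$$

*Case 1: $C$ meets a row $b\ne i$.* First permute the columns. If $d'=0$, or if $C$ has no sample bit in row $b$, then $c_b\ne0$. Otherwise reveal the images of all but one of those sample bits. The last is uniform on at least $m_1$ columns, and only one value of $\eta$ gives $c_b=0$. So $\Pr(c_b=0)\le1/m_1+8/K$.

Next permute the rows, and reveal the images of all rows met by $C$ except $b$. The image of $b$ is uniform on at least $n_1$ rows. If $c_b\ne0$, at most four values of $\xi$ put the label sum in $\mathcal H$. This has probability at most $4/n_1+16/K$.

*Case 2: $C$ lies in row $i$.* Then $C$ consists of sample bits. If $d'\ge1$, reveal the images of all but one. The last is uniform on at least $(m_0-1)-(3m_1-1)=m_1$ columns, and at most four values of $\eta$ put the sum in $\mathcal H$. This has probability at most $4/m_1+32/K$. If $d'=0$, then $C=\{S_{i1}\}$ and $j\ne1$, and $\xi_i\eta_1\notin\{0,\xi_i\}=\mathcal H$.

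This proves (10). By Lemma B.1, inequality (2) and the invariance of the weights, $I_\mu-I_{\mu_{\rm ind}}$ satisfies the same bound.

*The rate.* If neither bit of $V_{ij}$ is active, then $V_{ij}$ is independent of $(T,U,W_i)$, and its information terms vanish. The other cells form a fraction $\lesssim n_1/n+m_1/m$. By Lemma A.1, the right side of (9) with $\star={\rm e}$ is

$$\lesssim\sqrt{\frac d{n_1}}+\sqrt{\frac{d'}{m_1}}+\Big(\frac{n_1}n+\frac{m_1}m\Big)\frac1{\sqrt K}.$$

Take $n_1=\min\{\lfloor n/2\rfloor,\lceil(dn^2K)^{1/3}\rceil\}$. If $d'\ge1$, take $m_1=\min\{\lfloor m/4\rfloor,\lceil(d'm^2K)^{1/3}\rceil\}$. The result is $\lesssim\sqrt\lambda+\lambda^{1/3}K^{-1/6}$. ∎

### D.4 Upper Bound in Theorem 6

The case $n=1$ is trivial. The four-bit design of Section D.3 has $B^{\rm h}_\mu\le(2n_1/n)\sqrt{2\log4}$, with $n_1\asymp(dn^2)^{1/3}$. By (9), it certifies excess risk $\lesssim(d/n)^{1/3}$.

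For the other term, apply the design of Theorem 3, with one column and $k-1$ bits, to $(\tilde S_i,S_{i1})_i$. Set all other sample bits equal to one fresh bit. Let $\hat r(u)$ be the average training loss on the first column. Output $U=u$ with probability proportional to $e^{-t\hat r(u)}$, where $t=\sqrt{nk/8}$. The Gibbs variational formula and (F2) give

$$\mathcal R_{\mathcal T}-\mathcal R^*\le d/t+\sqrt{d/n}.$$

The fresh bit is independent of everything that the learner reads, so $I(U;V_{ij}|T)\le I(U;V_{i1}|T)$. It therefore suffices to consider $m=1$.

Changing the bits of one row changes $\log F(S,T)(u)$ by at most $2t/n$. Under $\mu_{\rm ind}$, conditionally on $V$ and $T$, (F4) and Jensen's inequality give

$$\mathbb EF^2\le e^{2t^2/n}e^{2\mathbb E\log F}\le e^{k/4}(\mathbb EF)^2.$$

The sum in (2) is thus at most $e^{k/4}\le2^{k/2}$. By Lemma B.1 and (3),

$$I_\mu-I_{\mu_{\rm ind}}\le1024\,n^22^{-k/2}\le128/n.$$

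Lemma A.1 now gives $B^{\rm h}_\mu\lesssim\sqrt{d/n}$. The certified excess risk is $\lesssim\sqrt{d/n}+d/\sqrt{nk}$. ∎

## Appendix E. Omitted Proofs [Applications]

### E.1 Proof of Corollary 7

Theorem 5 states that $\mathcal E^\star(k)/\sqrt\lambda\asymp1+(\lambda2^k)^{-1/6}$ for $\star\in\{\rm ld,e\}$. This gives the first claim.

For the second, Theorem 6 shows that $k=d+\lceil6\log_2(2n)\rceil$ suffices. It also shows that $k^{\rm h}\gtrsim d/A^2$ once $n/d$ is large. Finally, $k^{\rm h}\ge k^{\rm e}\ge\log_2(n/d)-O_A(1)$, and $\log_2n\le\log_2(n/d)+d$. ∎

### E.2 Proof of Proposition 8

Let $\mathcal U=\{\pm1\}$, $\mathcal Z=\{-1,0,1\}$ and $\ell(u,z)=\mathbf 1\{z=-u\}$. In environment $y\in\{\pm1\}$, every task produces $y$ with probability $1/(4nm)$ and $0$ otherwise. The claims about the risks are immediate.

An interpolating learner must output $y$ whenever it sees $y$. Choose $y$ so that the learner outputs $-y$ with probability $p\ge1/2$ on the all-zero training set.

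With probability $(1-1/(4nm))^{4nm-1}\ge1/e$, the supersample has exactly one nonzero entry $Z^{i,a}_{j,b}$. For such a supersample, the probability of $U=-y$ is $p$ given $S_j\ne b$, and $p/2$ given $S_j=b$. By (F1), $I^T(U;S_j)\ge p^2/8\ge1/32$. Hence

$$\operatorname{avg}_{ij}I(U;V_{ij}|T)\ge\frac1m\sum_jI(U;S_j|T)\ge\frac1{32em}.\qquad∎$$

## References

- N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
- I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy. Information complexity of stochastic convex optimization. *ICML*, 2024.
- J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Q. Chen, C. Shui and M. Marchand. Generalization bounds for meta-learning: an information-theoretic analysis. *NeurIPS*, 2021.
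- M. Haghifam, G. K. Dziugaite, S. Moran and D. M. Roy. Towards a unified information-theoretic framework for generalization. *NeurIPS*, 2021.
- M. Haghifam, S. Moran, D. M. Roy and G. K. Dziugaite. Understanding generalization via leave-one-out conditional mutual information. *ISIT*, 2022.
- S. Hanneke and J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.
- F. Hellström and G. Durisi. Evaluated CMI bounds for meta learning: tightness and expressiveness. *NeurIPS*, 2022.
- M. Hopkins, R. Impagliazzo and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
- S. T. Jose and O. Simeone. Information-theoretic generalization bounds for meta-learning and applications. *Entropy*, 2021.
- Y. Lu, M. Frey, M. Kuijper and J. Zhu. On unified and sharpened CMI bounds for generalization errors. arXiv:2605.21056, 2026.
- P. J. McCarthy. Pseudo-replication: half samples. *Review of the International Statistical Institute*, 1969.
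- J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 1993.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. Rezazadeh, S. T. Jose, G. Durisi and O. Simeone. Conditional mutual information-based generalization bound for meta learning. *ISIT*, 2021.
- T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- Z. Wang and Y. Mao. Tighter information-theoretic generalization bounds from supersamples. *ICML*, 2023.
- L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 1974.
- W. Wen, T. Gong, Y. Dong, Z. Gao and Y.-J. Liu. A unified information-theoretic framework for meta-learning generalization. arXiv:2501.15559, 2025.
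- H. Yueksel. An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.
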